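# Local approximation of max-min linear programs: the optimal ratio for every topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** If only the row sizes of a max-min LP are bounded, the best approximation ratio of a local algorithm is known to be $\Delta_I(1-1/\Delta_K)+\epsilon$. We determine the best ratio for every family of networks that is closed under lifts. It never exceeds the known ratio and can be smaller by an unbounded factor. One sequence of algorithms approaches it on all bounded-degree families at once. For the worst-case family with $(\Delta_I,\Delta_K)\ne(2,2)$, we also determine the optimal local horizon up to a lower-order term.

## 1 Introduction

Two nonnegative matrices $A$ and $C$, with rows $\mathbf a_i$ ($i\in I$) and $\mathbf c_k$ ($k\in K$), define the *max-min linear program*

$$\text{maximise }\ \min_{k\in K}\mathbf c_k\mathbf x\qquad\text{subject to }\ A\mathbf x\le\mathbf 1,\quad \mathbf x\ge\mathbf 0 .$$

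Each variable $x_v$ belongs to an *agent* $v\in V$. In the communication network $\mathcal G$, a *constraint* $i$ is joined to the set $V_i$ of agents that occur in it, and an *objective* $k$ is joined to the corresponding set $V_k$. In a *local algorithm*, an agent sees only the nodes within a constant distance, called the *horizon*.

Let $\Delta_I,\Delta_K\ge2$ be upper bounds on $|V_i|$ and $|V_k|$, and put

$$\alpha_0=\Delta_I(1-1/\Delta_K),\qquad \rho=(\Delta_I-1)(\Delta_K-1).$$

### 1.1 Prior work

The safe algorithm has ratio $\Delta_I$ [8, 12]. Floréen, Kaasinen, Kaski and Suomela [7] improved this to match the lower bound of [6]; see also the journal version [5].

**Theorem 1** (Floréen et al. [5, 6, 7]). *For every $\epsilon>0$, some local algorithm has ratio $\alpha_0+\epsilon$. No local algorithm has ratio $\alpha_0$.*

This ratio is governed by the largest constraint and the largest objective, however they are placed in the network. Better ratios are known for networks of small relative growth $1+\delta$, where the upper bound $1+(2+o(1))\delta$ [8] and the lower bound $1+\delta/2$ [6] do not meet.

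The algorithm of [7] has horizon $\Theta(\Delta_I/\epsilon)$. In a *bipartite* instance, each agent has one constraint and one objective. For these instances and $\rho\ge2$, the analysis in [6] gives horizon $8\log_\rho(1/\epsilon)+O(1)$. Recent distributed solvers for mixed packing and covering reach ratio $1+\epsilon$, but their running times grow with the network [3, 13].

### 1.2 Contribution

A *share vector* of $\mathcal G$ is a vector $\boldsymbol\lambda\in[0,1]^V$ such that

$$\sum_{v\in V_k}(1-\lambda_v)\le1\qquad\text{for all }k\in K. \tag{1}$$

Its *load* is $\max\{1,\ \max_i\sum_{v\in V_i}\lambda_v\}$. Let $\alpha(\mathcal G)$ be the least load of a share vector. A *share rule* for a family of networks is a local algorithm that finds a share vector in each member without reading the coefficients.

Our main result is that local approximation with arbitrary coefficients is equivalent to this one unweighted problem.

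**Theorem 2.** *Let $\mathcal F$ be a family of networks, and let $\beta\ge1$.*

*(a) Suppose that $\mathcal F$ has a share rule with horizon $D$ and load at most $\beta$. Then for every integer $m\ge0$, some algorithm with horizon $\max\{D,8m+8\}+2$ has ratio*
$$\beta+\frac1{1+\beta+\dots+\beta^m}\qquad\text{on }\mathcal F.$$

*(b) Suppose that $\mathcal F$ is closed under lifts and that some algorithm with horizon $D$ has ratio $\beta$ on $\mathcal F$. The algorithm may use randomness and unique identifiers. Then $\mathcal F$ has a share rule with horizon $D+1$ and load at most $\beta$.*

The constant rule $\lambda_v=1-1/\Delta_K$ recovers the positive part of Theorem 1. For an explicit improvement, let $\Delta_v$ be the size of the largest constraint that contains $v$, and put

$$H_k=\max_{\emptyset\ne O\subseteq V_k}\frac{|O|-1}{\sum_{v\in O}1/\Delta_v},\qquad H(\mathcal G)=\max\{1,\ \max_kH_k\}.$$

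**Corollary 3.** *(a) For every network $\mathcal G$, the infimum of the ratios of local algorithms on the lifts of $\mathcal G$ is exactly $\alpha(\mathcal G)$.*

*(b) For every $0<\epsilon<1$, a single algorithm with horizon $O(1/\epsilon)$ has ratio $H(\mathcal G)+\epsilon$ on every network $\mathcal G$.*

We have $\alpha(\mathcal G)\le H(\mathcal G)\le\alpha_0$; in effect, $H$ replaces $\Delta_I$ by a harmonic mean. For example, suppose that each objective has two agents and one of them has $\Delta_v=2$. Then $H(\mathcal G)<2$, whereas $\alpha_0=\Delta_I/2$.

The optimal ratio can be approached without knowing the family.

**Theorem 4.** *For all $\Delta$, $D$ and $\epsilon>0$ there is a local algorithm $\mathcal U$ with the following property. Let $\mathcal G$ be any network of maximum degree at most $\Delta$. If some algorithm with horizon $D$ has ratio $\beta$ on the lifts of $\mathcal G$, then $\mathcal U$ has ratio $\beta+\epsilon$ on $\mathcal G$. The competing algorithm may be designed for $\mathcal G$ and may use randomness and unique identifiers.*

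Finally, in the setting of Theorem 1 we determine the horizon together with its leading constant. This improves even the bipartite bound of [6].

**Theorem 5.** *Let $\rho\ge2$, $0<\epsilon<1$ and $L=\log_\rho(1/\epsilon)$. For arbitrary coefficients, ratio $\alpha_0+\epsilon$ can be achieved with horizon $4L+O(\log(L+2))$, where the implied constant is absolute. It cannot be achieved with horizon less than $4L-19$, even with unique identifiers.*

### 1.3 Definitions

A *network* is a finite graph $\mathcal G=(V\cup I\cup K,E)$ as above, with a port numbering. Constraints and objectives are called *rows*. The constraints and objectives adjacent to an agent $v$ form the sets $I_v$ and $K_v$. As in [7], we assume that $I_v$, $K_v$, $V_i$ and $V_k$ are nonempty. We write $V_r-v$ for $V_r$ with $v$ removed. A *hop* is two edges, and $d(u,v)$ is the distance between two agents in hops. Products of vectors indexed by $V$ are coordinatewise.

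An *instance* places a positive coefficient on every edge. Its optimum is denoted by $\omega^*$. The local input of a node consists of its kind, its ports and, for an agent, its coefficients. With horizon $D$, the output of an agent depends only on the local inputs within $D$ edges. Message sizes and local computation are unrestricted. Algorithms are deterministic and use no identifiers unless we say otherwise.

An algorithm has *ratio $\beta$ on $\mathcal F$* if, for every instance on a network in $\mathcal F$, its output is feasible and has (expected) utility at least $\omega^*/\beta$. Nothing is required outside $\mathcal F$.

### 1.4 Overview of the algorithm

In §3 the agents alternately compute upper and lower bounds on their variables, using smoothed estimates of the optimum. The recursion and the smoothing are adapted from [7]. That algorithm first splits every constraint into pairs and then gives the two bounds equal weight. We keep the constraints whole and give the upper bound weight $\lambda_v$. In §4 we show that (1) protects the objectives, while the load bounds the violation of the constraints.

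In §5 we turn an arbitrary local algorithm into a zero-sum game at each agent. The scaled values of these games form a share vector. Corollary 3 and Theorem 4 follow in §6. Theorem 5 needs a different algorithm, which is given in §7.

## 2 Views and lifts

The radius-$D$ *view* of a node is the tree of non-backtracking walks of length at most $D$ from it, labelled with port numbers and local inputs [1]. The *bare view* omits the coefficients. A share rule with horizon $D$ is thus a function of the bare view of radius $D$.

A network $\mathcal G'$ is a *lift* of $\mathcal G$ if some surjective homomorphism $\mathcal G'\to\mathcal G$ preserves node kinds and port numbers and is bijective on the edges at each node. Such a map preserves bare views. Hence any family defined by conditions on bare views, such as degree bounds, is closed under lifts. The following fact is standard.

**Lemma 6.** *Every network has lifts of arbitrarily large girth.*

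*Proof.* The free group on $E$ is residually finite. It therefore has a finite quotient $\Gamma$ in which no nonempty reduced word of length at most $g$ is trivial. Take a copy $(u,\gamma)$ of each node $u$ for each $\gamma\in\Gamma$. For each edge $e=\{v,r\}$ with $v\in V$, join $(v,\gamma)$ to $(r,\gamma e)$. A cycle spells a reduced word that is trivial in $\Gamma$, so its length exceeds $g$. ∎

## 3 Local approximation algorithm

### 3.1 The min-max form

The number $\mu^*=1/\omega^*$ is the least $\mu$ for which the system

$$A\mathbf x\le\mu\mathbf 1,\qquad C\mathbf x\ge\mathbf 1,\qquad\mathbf x\ge\mathbf 0 \tag{2}$$

is solvable.

**Lemma 7.** *Suppose that $\mathbf x\ge\mathbf 0$, $C\mathbf x\ge W\mathbf 1$ and $A\mathbf x\le\beta W\mu^*\mathbf 1$ for some $W>0$. Then one more hop yields a $\beta$-approximation.*

*Proof.* Output $x_v/\max_{i\in I_v}\mathbf a_i\mathbf x$, or $0$ if $x_v=0$. This is feasible. Every denominator is at most $\beta W\mu^*$, so each objective receives at least $\omega^*/\beta$. ∎

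### 3.2 Upper and lower bounds

For $\mu\ge0$, put $g_v^{-1}(\mu)=0$, and for $j\ge0$ define

$$g_v^j(\mu)=\min_{i\in I_v}\frac1{a_{iv}}\Big(\mu-\sum_{u\in V_i-v}a_{iu}g_u^{j-1}(\mu)\Big)\qquad(j\text{ even}), \tag{3}$$

$$g_v^j(\mu)=\max\Big\{0,\ \max_{k\in K_v}\frac1{c_{kv}}\Big(1-\sum_{u\in V_k-v}c_{ku}g_u^{j-1}(\mu)\Big)\Big\}\qquad(j\text{ odd}). \tag{4}$$

The *rows of step $j$* are the constraints if $j$ is even and the objectives if $j$ is odd. Agent $v$ knows the piecewise linear function $g_v^j$ after $j$ hops.

**Lemma 8.** *The function $g_v^j$ is continuous, nondecreasing for even $j$, and nonincreasing for odd $j$. If $\mathbf x$ solves (2), then $x_v\le g_v^j(\mu)$ for even $j$ and $x_v\ge g_v^j(\mu)$ for odd $j$.*

*Proof.* Use induction on $j$. The right-hand sides of (3) and (4) are nonincreasing in each $g_u^{j-1}$. Substituting $x_u$ for $g_u^{j-1}$ turns them into an upper and a lower bound on $x_v$, respectively. ∎

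### 3.3 Smoothing

Of the two values $g_v^{j-1}(\mu)$ and $g_v^j(\mu)$, one is a lower bound and the other an upper bound. By Lemma 8, the values $\mu\ge0$ for which the lower bound is at most the upper bound form a half-line $[t_v^j,\infty)$ that contains $\mu^*$. Define

$$s_v^j=\max\{t_u^{j'}: u\in V,\ j'\ge0,\ j'+d(u,v)\le j\}.$$

This estimate is known after $j$ hops, is nondecreasing in $j$, and satisfies

$$t_v^j\le s_v^j\le s_u^{j+d(u,v)}\le\mu^*. \tag{5}$$

Fix $\theta\ge1$ and an integer $m\ge0$. Put $R=4m+4$ and

$$\pi_\ell=\frac{\theta^{m-\ell}}{1+\theta+\dots+\theta^m},\qquad y_v^j=g_v^j\big(s_v^{R-j}\big)\quad(-1\le j\le2m+2).$$

Given a share vector $\boldsymbol\lambda$, the agents compute

$$\mathbf x=\sum_{\ell=0}^m\pi_\ell\Big(\boldsymbol\lambda\,\mathbf y^{2\ell}+(\mathbf 1-\boldsymbol\lambda)\,\mathbf y^{2\ell+1}\Big) \tag{6}$$

and apply Lemma 7.

## 4 Analysis

Assume that $\boldsymbol\lambda$ has load at most $\beta$ and that $1\le\theta\le\beta$.

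**Lemma 9.** *Let $r$ be a row of step $j$, and let $\mu\ge t_v^j$ for some $v\in V_r$. Evaluate all bounds at $\mu$. If $r$ is an objective $k$, then*
$$\mathbf c_k\big(\boldsymbol\lambda\mathbf g^{j-1}+(\mathbf 1-\boldsymbol\lambda)\mathbf g^j\big)\ge1 .$$
*If $r$ is a constraint $i$, then*
$$\mathbf a_i\mathbf g^{j-1}\le\mu\qquad\text{and}\qquad\mathbf a_i\big(\boldsymbol\lambda\mathbf g^j+\theta(\mathbf 1-\boldsymbol\lambda)\mathbf g^{j-1}\big)\le\beta\mu .$$

*Proof.* For an objective, let $\gamma=\mathbf c_k\mathbf g^{j-1}-1$. By (4), $c_{ku}(g_u^{j-1}-g_u^j)\le\gamma$ for all $u\in V_k$. The case $u=v$ shows that $\gamma\ge0$. By (1), the quantity to be bounded is
$$1+\gamma-\sum_{u\in V_k}(1-\lambda_u)c_{ku}(g_u^{j-1}-g_u^j)\ge1 .$$

For a constraint, let $\gamma=\mu-\mathbf a_i\mathbf g^{j-1}$. By (3), $a_{iu}(g_u^j-g_u^{j-1})\le\gamma$ for all $u\in V_i$. Again $\gamma\ge0$, which is the first claim. Since $\mathbf g^{j-1}\ge\mathbf 0$, the second quantity is
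$$\sum_{u\in V_i}\lambda_ua_{iu}(g_u^j-g_u^{j-1})+\sum_{u\in V_i}\big(\lambda_u+\theta(1-\lambda_u)\big)a_{iu}g_u^{j-1}\le\beta\gamma+\beta(\mu-\gamma).\qquad∎$$

**Lemma 10.** *The vector (6) satisfies $\mathbf x\ge\mathbf 0$, $C\mathbf x\ge\mathbf 1$ and $A\mathbf x\le(\beta+\pi_m)\mu^*\mathbf 1$.*

*Proof.* For $0\le j\le2m+2$ we have $R-j\ge j$, so $s_v^{R-j}\ge t_v^j$. Each $y_v^j$ is therefore at least a lower bound, and hence nonnegative.

Let $r$ be a row of step $j$, and put $\mu=\max_{v\in V_r}s_v^{R-j}\le\mu^*$. Lemma 9 applies at $\mu$. By (5),
$$s_v^{R-j}\le\mu\le s_v^{R-j+1}\qquad\text{for all }v\in V_r .$$
For odd $j$, Lemma 8 now gives $y_v^j\ge g_v^j(\mu)$ and $y_v^{j-1}\ge g_v^{j-1}(\mu)$. For even $j$, both inequalities are reversed. Thus the conclusions of Lemma 9 hold with $\mathbf y$ in place of $\mathbf g$ and $\mu^*$ in place of $\mu$.

Since $\sum_\ell\pi_\ell=1$, we get $C\mathbf x\ge\mathbf 1$. For the constraints, regroup (6) as
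$$\mathbf x=\sum_{\ell=0}^m\pi_\ell\Big(\boldsymbol\lambda\mathbf y^{2\ell}+\theta(\mathbf 1-\boldsymbol\lambda)\mathbf y^{2\ell-1}\Big)+\pi_m(\mathbf 1-\boldsymbol\lambda)\mathbf y^{2m+1}.$$
The sum contributes at most $\beta\mu^*$ to $\mathbf a_i\mathbf x$. By the case $j=2m+2$, the last term contributes at most $\pi_m\mu^*$. ∎

*Proof of Theorem 2(a).* Take $\theta=\beta$. The values $y_v^j$ need $R$ hops, and the share rule runs in parallel. Lemmata 10 and 7 give the stated ratio and horizon. ∎

With $\theta=1$ the agents need not know $\beta$, and the ratio is $\beta+1/(m+1)$.

## 5 Inapproximability

We prove Theorem 2(b). Let $\mathcal A$ be the given algorithm. Combining game strategies on the branches of a tree is in the spirit of Marks's determinacy method [10], which was brought to local algorithms in [4]. Passing to expected outputs is a standard device for distributed LPs; see [2].

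### 5.1 Marked instances

Let $\mathcal G\in\mathcal F$ have maximum degree $\Delta$. By Lemma 6, it has a lift $\mathcal G'\in\mathcal F$ of girth greater than $2D+11$. Let $M$ be an integer at least the number of nodes of $\mathcal G'$. Give the nodes uniformly random distinct identifiers from $\{1,\dots,M\}$. The expected output of $\mathcal A$ at an agent is then determined by $M$ and the agent's radius-$D$ view.

A *marking* assigns a set $O_k\subseteq V_k$ to each objective, with $O_k=\emptyset$ by default. It defines an instance as follows.

- All $a_{iv}$ equal $1$.
- If $|O_k|\le1$, then $c_{kv}=M$ for all $v\in V_k$.
- If $|O_k|\ge2$, then $c_{kv}=1/(|O_k|-1)$ for $v\in O_k$, and $c_{kv}=1/M$ for the other $v\in V_k$.

Every feasible solution of such an instance lies in $[0,1]^V$.

### 5.2 A game at each agent

Consider the objectives within distance $D+1$ of an agent $v$. Those reached from $v$ through a node of $K_v$, including $K_v$ itself, form the *objective side* of $v$. The others form its *constraint side*.

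Two players move simultaneously. Max marks the objective side and Min marks the constraint side. The payoff to Max is the expected output of $\mathcal A$ at $v$. This finite zero-sum game is determined by $M$ and the bare view of $v$ of radius $D+1$. By the minimax theorem it has a value $\phi_v^M\in[0,1]$, and both players have optimal mixed strategies.

**Lemma 11.** *In $\mathcal G'$, every constraint $i$ satisfies $\sum_{v\in V_i}\phi_v^M\le1$. For every objective $k$ and every $O\subseteq V_k$ with $|O|\ge2$,*
$$\frac1{|O|-1}\sum_{v\in O}\phi_v^M+\frac\Delta M\ \ge\ \frac1{\beta(1+\Delta/M)} .$$

*Proof.* The objective sides of the agents in $V_i$ are disjoint. Mark them independently, each by the optimal strategy of Max. For each $v\in V_i$, the marking of its constraint side is independent of the marking of its objective side. Hence $\mathbb E x_v\ge\phi_v^M$, and feasibility gives the first claim.

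For the second claim, put $O_k=O$. The constraint sides of the agents in $O$ are disjoint and do not contain $k$. Mark them independently, each by the optimal strategy of Min. As before, $\mathbb Ex_v\le\phi_v^M$ for $v\in O$. The left-hand side of the claim is therefore at least $\mathbb E\,\mathbf c_k\mathbf x$. It remains to show that every resulting instance has $\omega^*\ge1/(1+\Delta/M)$.

The ball of radius $D+5$ around $k$ is a tree; root it at $k$. Put $x_u^*=1$ if $u$ is within distance $D+3$ of $k$ and its parent is an objective. Put $x^*_u=0$ otherwise. In any constraint, only the parent can have value $1$. An objective with at least two marked agents lies within distance $D+2$ of $k$. All its children have value $1$, so it receives at least $1$. Consequently,
$$(\mathbf x^*+\mathbf 1/M)\big/(1+\Delta/M)$$
is feasible and gives every objective at least $1/(1+\Delta/M)$. ∎

### 5.3 Completing the proof

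There are countably many bare views of radius $D+1$. For each one that occurs in $\mathcal F$, the value $\phi^M$ is defined for all large $M$. By a diagonal argument, all these values converge along one sequence $M\to\infty$. Denote the limit by $\phi$, and put $\lambda_v=\min\{1,\beta\phi_v\}$. This is a function of the bare view of radius $D+1$.

Lifts preserve bare views, so the limits of the inequalities in Lemma 11 hold in every $\mathcal G\in\mathcal F$. They give $\sum_{v\in V_i}\lambda_v\le\beta$ and $\sum_{v\in O}\beta\phi_v\ge|O|-1$ for all $O\subseteq V_k$. The choice $O=\{v\in V_k:\lambda_v<1\}$ yields (1). ∎

## 6 Finding share vectors

### 6.1 Proof of Corollary 3

(a) Apply Theorem 2(b) to the family of lifts of $\mathcal G$, which contains $\mathcal G$. This shows that no ratio below $\alpha(\mathcal G)$ is possible.

For the upper bound we average over colour classes, as in [9]. Run colour refinement on $\mathcal G$, starting from the node kinds. It stabilises after finitely many rounds. Every node of a class $P$ then has the same number $n_{PQ}$ of neighbours in a class $Q$, and $|P|n_{PQ}=|Q|n_{QP}$.

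Replace an optimal share vector by its averages over the agent classes. By the last identity, the new sum at a row is the average of the old sums over the class of that row. The result is therefore an optimal share vector. A node in a lift computes the same colour as its image in the same number of rounds. This gives a share rule of load $\alpha(\mathcal G)$, and Theorem 2(a) applies.

(b) Use the horizon-$3$ rule
$$\lambda_v=\min\{1,\ \max_{k\in K_v}H_k/\Delta_v\}.$$
For $O=\{v\in V_k:\lambda_v<1\}$ we have $\sum_{v\in O}\lambda_v\ge H_k\sum_{v\in O}1/\Delta_v\ge|O|-1$, so (1) holds. For $v\in V_i$ we have $\lambda_v\le H(\mathcal G)/|V_i|$, so the load is at most $H(\mathcal G)$. Apply §4 with $\theta=1$. ∎

**Remark.** Let $\rho\ge2$, and let $\mathcal G$ be connected, with one constraint and one objective per agent. If even one row $r$ is smaller than its bound, then $\alpha(\mathcal G)<\alpha_0$. Indeed, the constant share vector has slack at $r$. For each constraint $i\ne r$, alternately subtract and add a small amount on the agents of a path from $i$ to $r$. This lowers the sum at $i$ and changes no other row except $r$.

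### 6.2 Proof of Theorem 4

We mix all candidate rules with exponential weights that vary slowly across the network. The stability property we use is that of the exponential mechanism [11].

Let $\mathcal R$ be the finite set of all maps from bare views of radius $D+1$ and degree at most $\Delta$ to $\{0,1/N,\dots,1\}$. For $f\in\mathcal R$, apply $f$ at every agent, and then raise to $1$ all agents of the objectives that violate (1). The result is a share vector $\boldsymbol\lambda^f$. Rounding up the rule given by Theorem 2(b) shows that some $\boldsymbol\lambda^f$ has load at most $\beta+\Delta/N$ on $\mathcal G$.

For parameters $\zeta,T>0$, define
$$Q_v^f=\max_{u\in V}\Big(\max_{i\in I_u}\sum_{u'\in V_i}\lambda_{u'}^f-\zeta\,d(u,v)\Big).$$
Only agents $u$ within $\Delta/\zeta$ hops affect this maximum, so it is locally computable. Let $P_v$ be the distribution on $\mathcal R$ with $P_v(f)\propto\exp(-Q_v^f/T)$, and put
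$$\lambda_v=\min\Big\{1,\ e^{2\zeta/T}\sum_fP_v(f)\lambda_v^f\Big\}.$$

Fix a row $r$ and an agent $u\in V_r$. For $v\in V_r$ we have $|Q_v^f-Q_u^f|\le\zeta$, so $P_v(f)$ and $P_u(f)$ differ by a factor of at most $e^{2\zeta/T}$. Hence
$$\sum_fP_u(f)\lambda_v^f\ \le\ \lambda_v\ \le\ e^{4\zeta/T}\sum_fP_u(f)\lambda_v^f .$$
If $r$ is an objective, the left inequality gives (1). If $r$ is a constraint, the right inequality gives
$$\sum_{v\in V_r}\lambda_v\le e^{4\zeta/T}\sum_fP_u(f)Q_u^f\le e^{4\zeta/T}\big(\min_fQ_u^f+T\ln|\mathcal R|\big).$$
The last step uses $Q_u^f\le\min_{f'}Q_u^{f'}-T\ln P_u(f)$ and the bound $\ln|\mathcal R|$ on the entropy of $P_u$.

Now $\min_fQ_u^f\le\min\{\Delta,\ \beta+\Delta/N\}$. Choose $N$ large, then $T$ small, and then $\zeta$ small, depending only on $\Delta$, $D$ and $\epsilon$. The load becomes at most $\beta+\epsilon/2$. Finally, apply §4 with $\theta=1$ and $m\ge2/\epsilon$. The resulting horizon is very large, but it is independent of $\mathcal G$. ∎

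## 7 The optimal horizon

We now prove Theorem 5. The algorithm of §3 spends half of its horizon on estimating $\mu^*$ and the other half on propagating bounds. Here we do both at once. Revising the estimate along the way costs each objective an amount proportional to the unevenness of its coefficients. A second computation, run in parallel, produces a surplus proportional to the same quantity.

### 7.1 Local transformations

In each row that is smaller than its bound, split the first edge into parallel edges that share its coefficient equally, so that $|V_i|=\Delta_I$ and $|V_k|=\Delta_K$ as multisets. From now on, $V_r-v$ removes one occurrence of $v$, and maxima and minima over the rows of $v$ range over edges. Then scale each variable so that $\max_ia_{iv}=1$. These transformations take one round and give an equivalent LP. Lemma 8 and (5) remain valid.

Put $p=\Delta_I-1$ and $q=\Delta_K-1$. For a row $r$ of step $j$ we use the following notation.

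| | $\chi_j$ | $n_j$ | $b_{rv}$ | $\gamma_{rv}$ |
|---|---|---|---|---|
| $j$ odd, $r=k$ | $1$ | $q$ | $c_{kv}$ | $\sum_{u\in V_k-v}c_{ku}$ |
| $j$ even, $r=i$ | $0$ | $p$ | $a_{iv}$ | $1-a_{iv}$ |

Let $e_v^j(\mu)=g_v^j(\mu)$ for odd $j$, and $e_v^j(\mu)=\mu-g_v^j(\mu)$ for even $j$. Then $e_v^0=0$, $e_v^j\ge0$ and $\gamma_{rv}\ge0$. The definition of $t_v^j$ and the recursion (3)–(4) give

$$e_v^j(\mu)\le\mu\qquad\text{for }\mu\ge t_v^j, \tag{7}$$

$$b_{rv}e_v^j(\mu)\ge\chi_j-\gamma_{rv}\mu+\sum_{u\in V_r-v}b_{ru}e_u^{j-1}(\mu)\qquad\text{for }j\ge1. \tag{8}$$

Let $\bar b_{rv}$ be the mean of $b_{ru}$ over $u\in V_r-v$. The *unevenness* of a row is
$$\eta_k=\sum_{v\in V_k}|c_{kv}-\bar c_{kv}|,\qquad\eta_i=\sum_{v\in V_i}(1-a_{iv}).$$

### 7.2 Sweeps

Fix $m\ge31$ and let $J=2m+1$. Put
$$w_0=1,\qquad w_j=w_{j-1}/n_j,\qquad S_j=\sum_{0\le2\ell<j}\rho^{-\ell},\qquad S=S_J .$$
Then $w_{2\ell}=\rho^{-\ell}$, $S_j=S_{j-1}+\chi_jw_{j-1}$, and $1\le S_j\le2$ for $j\ge1$.

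A *sweep* is specified by a tolerance $\kappa\in(0,1)$ and a reference value $\nu_r^j\ge0$ for each row $r$ of each step $j=1,\dots,J$. It starts from $\boldsymbol\xi^0=\mathbf 0$. In step $j$ it forms the affine functions
$$F_{rv}(\tau)=S_j\tau+\frac1{b_{rv}}\Big(w_j(\chi_j-\gamma_{rv}\tau)+\frac1{n_j}\sum_{u\in V_r-v}b_{ru}\big(\xi_u^{j-1}-S_{j-1}\tau\big)\Big).$$
The *proposal* of $r$ to $v$ is the minimum of $F_{rv}$ over the window $|\tau-\nu_r^j|\le\kappa\nu_r^j$. The value $\xi_v^j$ is the largest of $\chi_j\xi_v^{j-1}$ and the proposals to $v$. The *result* of the sweep is
$$\mathbf x=\sum_{j\text{ odd}}(\boldsymbol\xi^j-\boldsymbol\xi^{j-1})=\boldsymbol\xi^J-\sum_{j\text{ even}}(\boldsymbol\xi^j-\boldsymbol\xi^{j-1})\ \ge\ \mathbf 0, \tag{9}$$
where both sums range over $1\le j\le J$.

**Lemma 12.** *If all reference values at the row in question are at most $\nu$, then*
$$\mathbf c_k\mathbf x\ge\frac{\Delta_K}qS-2(m+1)\kappa\eta_k\nu,\qquad \mathbf a_i\mathbf x\le\mathbf a_i\boldsymbol\xi^J+(S-1+5m\kappa)\eta_i\nu .$$

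*Proof.* For an objective, $\sum_vc_{kv}F_{kv}(\tau)=\mathbf c_k\boldsymbol\xi^{j-1}+\Delta_Kw_j$ for every $\tau$. The slope of $c_{kv}F_{kv}$ is $S_j(c_{kv}-\bar c_{kv})$. Hence
$$\mathbf c_k(\boldsymbol\xi^j-\boldsymbol\xi^{j-1})\ge\Delta_Kw_j-2\kappa\eta_k\nu\qquad(j\text{ odd}). \tag{10}$$

For a constraint, $\sum_va_{iv}F_{iv}(\tau)=\mathbf a_i\boldsymbol\xi^{j-1}-w_j\eta_i\tau$. The slope of $a_{iv}F_{iv}$ is $S_j(a_{iv}-\bar a_{iv})-w_j(1-a_{iv})$. Since $\sum_v|a_{iv}-\bar a_{iv}|\le2\eta_i$, the absolute slopes sum to at most $5\eta_i$. Hence
$$\mathbf a_i(\boldsymbol\xi^j-\boldsymbol\xi^{j-1})\ge-(w_j+5\kappa)\eta_i\nu\qquad(j\text{ even}).$$

Insert these bounds into (9). The weights $w_j$ sum to $S/q$ over the odd steps and to $S-1$ over the even steps. ∎

We use two sweeps, with parameters
$$\kappa_2=\frac1{16\Delta_K(m+1)},\qquad\Lambda=\frac{8(m+1)}{\kappa_2},\qquad\kappa_1=\frac{\kappa_2}\Lambda,\qquad h=2\lceil\log_\rho(1/\kappa_1)\rceil .$$
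Then $w_h\le\kappa_1$. Since $1/\kappa_1=2^{11}\Delta_K^2(m+1)^3$ and $\Delta_K\le\rho^2$, we also have $h\le32+6\log_\rho(m+1)\le J$.

The *first sweep* has tolerance $\kappa_1$ and references $\nu_r^j=\max_{u\in V_r}s_u^{j+2h-1}$. Let $\mathbf x$ be its result. Put $\sigma_v=s_v^{J+2h}$ and $\sigma_k=\max_{v\in V_k}\sigma_v$, and note that $0<t_v^1\le\sigma_v\le\mu^*$.

**Lemma 13.** *In the first sweep, $\xi_v^J\le(S+w_J)\sigma_v$ for every agent $v$.*

*Proof.* The induction treats the first $h$ steps separately from the rest. It is given in Appendix A.1. ∎

The *second sweep* has tolerance $\kappa_2$, and all its references equal a parameter $\nu\ge0$. In addition, $\xi_v^1$ is replaced by $\max\{\xi_v^1,\nu\}$. Let $\mathbf z(\nu)\ge\mathbf 0$ be its result minus $\frac\nu2\mathbf 1$. Agent $v$ knows the whole function $z_v$ after $J$ hops.

**Lemma 14.** *The function $z_v$ is $\Lambda$-Lipschitz on $[\sigma_v,\infty)$. Moreover,*
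$$\mathbf c_k\mathbf z(\nu)\ge\frac{\Delta_K}q\Big(S-\frac12\Big)+\frac{\eta_k\nu}{8\Delta_K}\quad\text{for all }\nu\ge0,\qquad \mathbf a_i\mathbf z(\mu^*)\le\Big(S+w_J-\frac12\Big)\Delta_I\mu^* .$$

*Proof.* The modified first step creates the surplus, and convexity gives the Lipschitz bound. The details are in Appendix A.2. ∎

### 7.3 Completing the analysis

Each agent computes
$$x'_v=x_v+\Lambda^{-1}\max_{k\in K_v}z_v(\sigma_k).$$
Let $W=S+(S-\frac12)/\Lambda\ge1$.

For an objective $k$, apply Lemmata 12 and 14 with $\nu=\sigma_k$. The terms containing $\eta_k$ cancel, because $2(m+1)\kappa_1=1/(8\Delta_K\Lambda)$. Thus $\mathbf c_k\mathbf x'\ge\Delta_KW/q$.

For a constraint $i$, let $\delta_v=\mu^*-\sigma_v\ge0$. Since $\mathbf a_i\mathbf 1=\Delta_I-\eta_i$, Lemmata 12 and 13 give
$$\mathbf a_i\mathbf x\le(S+w_J)\Delta_I\mu^*-\mathbf a_i\boldsymbol\delta .$$
The Lipschitz bound gives $z_v(\sigma_k)\le z_v(\mu^*)+\Lambda\delta_v$ for $k\in K_v$. The terms containing $\boldsymbol\delta$ cancel, and Lemma 14 yields $\mathbf a_i\mathbf x'\le(W+2w_J)\Delta_I\mu^*$.

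By Lemma 7 the ratio is at most
$$\alpha_0(1+2w_J)=\alpha_0+2(\Delta_I/\Delta_K)\rho^{-m}\le\alpha_0+\rho^{2-m}.$$
The algorithm uses $J+2h+2$ hops and one round for §7.1, so its horizon is $4m+4h+7$. Taking $m=\max\{31,\lceil L\rceil+2\}$ proves the upper bound of Theorem 5.

### 7.4 The lower bound

We make the construction of [6] quantitative. Consider an algorithm with horizon $D$ and ratio $\alpha_0+\epsilon$, and let $m=\lceil D/4\rceil$.

Join each of $\Delta_K$ constraints to each of $\Delta_I$ objectives through a separate agent. Take a lift of girth greater than $8m+5$, with unit coefficients and any identifiers. The output satisfies $\sum_k\mathbf c_k\mathbf x\le|I|$, so some objective $k$ receives at most $\Delta_K/\Delta_I$.

Restrict the instance to the ball of radius $4m+2$ around $k$. The agents of $V_k$ cannot see the change, so $k$ receives the same amount. The ball is a tree whose leaves are constraints, and its number of objectives is
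$$N=1+\Delta_Kp\sum_{0\le\ell<m}\rho^\ell\le5\rho^m.$$

Because the ball is a tree, the agents of any nonempty set $X$ of objectives meet at least $q|X|+1\ge(q+1/N)|X|$ constraints. By the fractional form of Hall's theorem, the optimum is at least $q+1/N$. Therefore
$$\epsilon\ge\frac{\Delta_I}{\Delta_KN}\ge\rho^{-m-4},$$
and $D\ge4m-3\ge4L-19$. ∎

## Appendix A

Write $B_v^j(\mu,\tau)=w_je_v^j(\mu)+S_j\tau$. In any sweep, the following two facts hold for $j\ge1$ and $0\le\mu\le\tau$.

**(A)** If $\xi_u^{j-1}\le B_u^{j-1}(\mu,\tau)$ for all $u\in V_r$, then $F_{rv}(\tau)\le B_v^j(\mu,\tau)$. This follows from (8), $\gamma_{rv}\ge0$ and $w_j=w_{j-1}/n_j$.

**(B)** If $\xi_v^{j-1}\le B_v^{j-1}(\mu,\tau)$ and $\mu\ge t_v^{j-1}$, then $\chi_j\xi_v^{j-1}\le B_v^j(\mu,\tau)$. This is trivial for even $j$. For odd $j$, (7) gives $\xi_v^{j-1}\le(w_{j-1}+S_{j-1})\tau=S_j\tau$.

### A.1 Proof of Lemma 13

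Let $\kappa=\kappa_1$. We show for $h\le j\le J$ that
$$\xi_v^j\le B_v^j(\mu,\mu)\qquad\text{for all }v\text{ and all }\mu\ge s_v^{j+2h}. \tag{11}$$
The lemma is the case $j=J$, $\mu=\sigma_v$, combined with (7). Throughout we use $s_u^{j-1+2h}\le\nu_r^j\le s_u^{j+2h}$ for $u\in V_r$, which follows from (5).

*The case $j=h$.* Fix $v$ and put $s=s_v^h$. Call a pair $(u,j)$ with $j\ge0$ *relevant* if $j+d(u,v)\le h$. For a relevant pair we have $t_u^j\le s$. If $j\ge1$, then (5) also gives $\nu_r^j\ge s$ for each row $r$ of step $j$ adjacent to $u$.

We claim that, for $s\le\mu\le(1+\kappa)s$ and all relevant pairs,
$$\xi_u^j\le B_u^j\big(\mu,\ \max\{\mu,(1-\kappa)s_u^{j+2h}\}\big). \tag{12}$$
This is trivial for $j=0$. For $j\ge1$ and a row $r$ of step $j$ adjacent to $u$, the point $\tau=\max\{\mu,(1-\kappa)\nu_r^j\}$ lies in the window of $r$. All pairs $(u',j-1)$ with $u'\in V_r$ are relevant, so by induction (A) applies at $\tau$ and bounds the proposal. Fact (B) bounds $\chi_j\xi_u^{j-1}$. This proves (12).

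Now let $\mu\ge s_v^{3h}$. If $\mu\le(1+\kappa)s$, then (12) for $(v,h)$ is exactly (11). Otherwise, apply (12) at $s$. Using (7) and $w_h\le\kappa\le\kappa S_h$, we obtain
$$\xi_v^h\le S_h\big(\kappa s+\max\{s,(1-\kappa)\mu\}\big)\le S_h\mu\le B_v^h(\mu,\mu).$$

*The case $j>h$.* Let $\mu\ge s_v^{j+2h}$. By induction, (B) bounds $\chi_j\xi_v^{j-1}$. Consider a row $r$ of step $j$ adjacent to $v$, and put $\nu=\nu_r^j\le\mu$.

If $\mu\le(1+\kappa)\nu$, then $\mu$ lies in the window, and (A) applies at $(\mu,\mu)$. Otherwise, apply the induction hypothesis and (A) at $(\nu,\nu)$. Since $\nu\ge t_v^j$ and $w_j\le\kappa$, the proposal is at most
$$(w_j+S_j)\nu\le S_j(1+\kappa)\nu\le S_j\mu\le B_v^j(\mu,\mu).\qquad∎$$

### A.2 Proof of Lemma 14

Let $\kappa=\kappa_2$. The proof of Lemma 12 uses only that $\xi_v^j$ is at least every proposal to $v$, so it also applies to the second sweep.

*Objectives.* Put $\varphi_v=1/q-\bar c_{kv}\nu$ for $v\in V_k$. In step 1 we have $c_{kv}F_{kv}(\nu)=c_{kv}\nu+\varphi_v$. Together with $\xi_v^1\ge\nu$, this gives
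$$c_{kv}\xi_v^1\ge c_{kv}\nu+\tfrac12(\varphi_v+|\varphi_v|)-\kappa\nu|c_{kv}-\bar c_{kv}| .$$

We have $\sum_v\varphi_v=\Delta_K/q-\nu\,\mathbf c_k\mathbf 1$. If $\hat\varphi$ is the mean of the $\varphi_v$, then $\nu(c_{kv}-\bar c_{kv})=\Delta_K(\varphi_v-\hat\varphi)$. Hence $\nu\eta_k\le2\Delta_K\sum_v|\varphi_v|$. Summing over $v\in V_k$ yields
$$\mathbf c_k\Big(\boldsymbol\xi^1-\frac\nu2\mathbf 1\Big)\ge\frac{\Delta_K}{2q}+\frac{\eta_k\nu}{4\Delta_K}-\kappa\eta_k\nu .$$
Add (10) for $j=3,5,\dots,J$, and use $2(m+1)\kappa=1/(8\Delta_K)$. This proves the bound for objectives.

*Constraints.* We claim that
$$\xi_v^j\le B_v^j(\mu,\mu)\le(w_j+S_j)\mu\qquad\text{if }\ \mu\ge s_v^j\ \text{ and }\ \nu\le\mu\le(1+\kappa)\nu . \tag{13}$$
The point $\mu$ lies in every window, and $s_u^{j-1}\le s_v^j$ for all $u$ within one hop of $v$. The claim therefore follows by induction from (A), (B) and (7). The modified first step respects it, since $\nu\le\mu=S_1\mu$.

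For $\nu=\mu=\mu^*$, Lemma 12 and (13) give
$$\mathbf a_i\mathbf z(\mu^*)\le\big(S+w_J-\tfrac12\big)(\Delta_I-\eta_i)\mu^*+(S-1+5m\kappa)\eta_i\mu^* .$$
Since $5m\kappa\le\frac12$, the bound for constraints follows.

*The Lipschitz bound.* A proposal equals $F_{rv}(\nu)-\kappa\nu|F_{rv}'|$, and the slope $F_{rv}'$ does not depend on $\nu$. The proposal is thus an affine function of $\nu$ plus a nonnegative combination of the values $\xi_u^{j-1}$. By induction, each $\xi_v^j$ is a nonnegative convex function of $\nu$.

By (13), this function is at most $3\nu$ for $\nu\ge\sigma_v$, and at most $3\sigma_v$ at $\nu=\sigma_v/(1+\kappa)$. Convexity confines its slopes on $[\sigma_v,\infty)$ to the interval $[-3(1+\kappa)/\kappa,\ 3]$. It is therefore $(4/\kappa)$-Lipschitz there.

Finally, $z_v$ is a signed sum of $J$ such functions and $\nu/2$. Its Lipschitz constant is at most $4J/\kappa+\frac12\le\Lambda$. ∎
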